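\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{informal}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape (Informal)}{\par\medskip}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ci}{\mathbf{i}}
\newcommand{\dB}{d_{\mathrm B}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
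\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Optimal tomography from state-preparation unitaries,\\ in fidelity and for every spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tomography of a $d$-dimensional mixed state, given a unitary that prepares a purification of it and the inverse of that unitary. Van Apeldoorn, Cornelissen, Gily\'en and Nannicini showed that $\widetilde O(dr/\eps)$ queries give an estimate of a rank-$r$ state with trace-norm error $\eps$. We show that $O(dr/\eps)$ queries suffice, with no logarithmic factors and with the error measured in the stronger Bures distance, whatever the size of the purifying register. This is optimal. For fidelity it improves the dependence on the error quadratically.

We then determine the optimal error for every spectrum $\lambda_1\ge\dots\ge\lambda_d$ and every number of queries $T$. Up to absolute constants, the trace-norm error and the infidelity are
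\[
\min_k\Big[\frac dT\Big(\sum_{j\le k}\lambda_j^{1/3}\Big)^{3/2}+\sum_{j>k}\lambda_j\Big]
\qquad\text{and}\qquad
\min_k\Big[\Big(\frac{dk}T\Big)^2+\sum_{j>k}\lambda_j\Big].
\]
Our algorithms are told nothing about the spectrum, while our lower bounds hold even if every eigenvalue is known to within a factor of two. We also obtain the optimal rank-$r$ rate in every Schatten norm.

The main tool is a circuit that applies the phase $e^{\ci\Tr(\rho H)}$, with error $e^{-L}$, using $O(\sigma+\sqrt{L\nrm H}+L)$ queries whenever $\Tr(\rho H^2)\le\sigma^2$.
\end{abstract}

\section{Introduction}

In state tomography we are asked to write down a matrix that is close to an unknown quantum state $\rho\in\C^{d\times d}$. When $\rho$ is produced by a quantum circuit, we can do more than collect copies of it: we can run the circuit forwards and backwards inside a larger computation. Van Apeldoorn, Cornelissen, Gily\'en and Nannicini~\cite{ACGN} showed that this reduces the cost of trace-norm error $\eps$ from about $dr/\eps^2$ copies to $\widetilde O(dr/\eps)$ runs of the circuit, where $r$ is the rank of $\rho$.

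Their algorithm estimates all entries of $\rho$ with the same additive precision. This is the right choice when the nonzero eigenvalues are all equal, but otherwise it can be wasteful. Fidelity, in particular, is sensitive to the small eigenvalues, and a trace-norm guarantee has to be made quadratically more precise before it implies the corresponding fidelity guarantee. That conversion gives back the whole advantage over copies. In this paper we let the precision vary over the eigenspaces of $\rho$, and we show that the resulting algorithms are optimal for every spectrum.

We write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $\rho$, $T$ for the number of queries, and $\delta$ for the failure probability. Errors are measured in a Schatten norm $\nrm\cdot_q$ or in the Bures distance $\dB$, where $\dB(\rho,\hat\rho)^2=2-2\nrm{\sqrt\rho\sqrt{\hat\rho}}_1$. Thus $\dB^2$ is the infidelity up to a factor of two, and $\dB^2\le\nrm{\rho-\hat\rho}_1\le2\dB$. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute. A tilde hides polylogarithmic factors.

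\paragraph{Related work.}
Given copies of a rank-$r$ state, $\Theta(dr/\eps^2)$ copies are necessary and sufficient for error $\eps$, both in trace norm~\cite{HHJWY,OW,SSW} and in Bures distance~\cite{Yuen,PSW}.

Given a state-preparation unitary and its inverse, the main theorem of~\cite{ACGN} achieves Schatten $q$-norm error $\eps$ with
\begin{equation}\label{eq:old}
O\Big(\frac{d\,r^{1/q}}{\eps}\,\log^{3/2}\!\Big(\frac d{\delta\eps}\Big)\sqrt{\lceil\log(1/\delta)/d\rceil}\Big)
\end{equation}
queries, and their pure-state algorithm uses $O(d\log(d/\delta)/\eps)$ queries. The proceedings version of that paper characterizes the worst-case Schatten-norm complexity up to polylogarithmic factors. For Bures distance $\eps$ these results give $\widetilde O(dr/\eps^2)$ queries, or $\widetilde O(dd'/\eps)$ queries by learning the whole purification, where the dimension $d'$ of the purifying register may be arbitrarily large. We know of no better earlier bounds in this model. Without the inverse the problem behaves differently, see Chen~\cite{Chen} and Goldin~\cite{Goldin}.

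Our proofs build on several existing ideas. Like~\cite{ACGN} and Huggins et al.~\cite{Huggins}, we read off many expectation values at once with Jordan's gradient algorithm~\cite{Jordan}. Gaussian windows for phase estimation were used by Chen, Gily\'en and de Wolf~\cite{CGW}, among others. Quantum mean estimators whose cost depends on the variance of a classical random variable or vector appear in~\cite{CHJ,KO,Tang}, and we borrow from Kothari and O'Donnell~\cite{KO} the Grover operator whose phases are a Cayley transform. We use this operator as a transducer in the sense of Belovs, Jeffery and Yolcu~\cite{BJY}, and we drive it with a wave packet as in~\cite{FGG}. Chen, Gao, Wang and Zhou~\cite{CGWZ} previously obtained logarithmic dependence on the precision from a different Cayley transducer, for Hamiltonian simulation. Refining an estimate along a geometric schedule is the strategy of Haah, Kothari, O'Donnell and Tang~\cite{HKOT} for learning unitaries. Adapting the measurement to the small eigenvalues is how single-copy algorithms learn in fidelity~\cite{CHLLS,FO}.

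\paragraph{Our results.}
We first strengthen the metric in the trace-norm case of~\eqref{eq:old}, and remove the logarithms in all cases.

\begin{informal}{Corollaries \ref{cor:rank}, \ref{cor:ranklower}}
A state of rank at most $r$ can be learned to Bures distance $\eps$ with $O(r(d+\log(1/\delta))/\eps)$ queries, and to Schatten $q$-norm error $\eps$ with $O(r^{1/q}(d+\log(1/\delta))/\eps)$ queries. For the Bures distance and the trace norm, $\Omega(dr/\eps)$ queries are necessary.
\end{informal}

So infidelity $\eta$ costs $\Theta(dr/\sqrt\eta)$ queries instead of $O(dr/\eta)$, and failure probability $e^{-d}$ comes at no extra cost. For $r=1$ we learn a pure state, up to its global phase, with $\Theta(d/\eps)$ queries.

These bounds are special cases of our main result, in which the rank plays no role.

\begin{informal}{Theorems \ref{thm:main}, \ref{thm:lower}}
For every spectrum $\lambda$ and every $T\ge1$, the smallest error that $T$ queries can guarantee on the states whose eigenvalues are within a factor of two of $\lambda$ is
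\begin{align*}
\nrm{\hat\rho-\rho}_1&=\Theta\Big(\min_{0\le k\le d}\Big[\frac dT\Big(\sum_{j\le k}\lambda_j^{1/3}\Big)^{3/2}+\sum_{j>k}\lambda_j\Big]\Big),\\
\dB(\hat\rho,\rho)^2&=\Theta\Big(\min_{0\le k\le d}\Big[\Big(\frac{dk}T\Big)^2+\sum_{j>k}\lambda_j\Big]\Big).
\end{align*}
Each rate is attained by one algorithm that does not depend on $\lambda$. For the Schatten $q$-norm the same is true with rate $\frac dT\nrm{\rho}_{q/(q+2)}^{1/2}$, once $d/T$ is below the smallest nonzero eigenvalue.
\end{informal}

This can be a polynomial improvement over~\eqref{eq:old} in the trace norm too. Take a full-rank state with $\lambda_j\propto j^{-4}$. Then~\eqref{eq:old} gives $\widetilde O(d^2/\eps)$ queries, and truncating an operator-norm estimate gives $\widetilde O(d/\eps^{4/3})$, while the true complexity is $\Theta(d/\eps)$. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering
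\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||l|c|c||}
\hline
& From \cite{ACGN} & This paper\\
\hline\hline
Pure states & $O(d\log(d)/\eps)$ & $\Theta(d/\eps)$\\ \hline
Operator norm & $O(d\log^{3/2}(d/\eps)/\eps)$ & $\Theta(d/\eps)$\\ \hline
Trace norm, rank $r$ & $O(dr\log^{3/2}(d/\eps)/\eps)$ & $\Theta(dr/\eps)$\\ \hline
Bures distance, rank $r$ & $\widetilde O(dr/\eps^2)$ & $\Theta(dr/\eps)$\\ \hline
Trace norm, spectrum $\lambda$ of rank $r$ & $\widetilde O(dr/\eps)$ & $\Theta\big(d\,(\sum_j\lambda_j^{1/3})^{3/2}/\eps\big)$\\ \hline
\end{tabular}
\caption{Queries needed for error $\eps$ with constant failure probability. The lower bounds hold for $\eps$ below an absolute constant, except in the last row, where the threshold depends on $\lambda$.}\label{tab}
\end{table}

To resolve the small eigenvalues of $\rho$ we use observables that are very large on the corresponding eigenspaces. Such an observable $H$ has a large norm but a moderate second moment $\Tr(\rho H^2)$. The block-encoding methods of~\cite{ACGN} pay for the norm, so we need a different phase oracle.

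\begin{informal}{Theorem \ref{thm:phase}}
If $\Tr(\rho H^2)\le\sigma^2$ and $\nrm H\le M$, then the phase $e^{\ci\Tr(\rho H)}$ can be applied coherently, with error $e^{-L}$, using $O(\sigma+\sqrt{ML}+L)$ queries.
\end{informal}

With this oracle we can observe $\rho$ up to noise of the form $BZ+ZB$, where $\nrm Z\le1$ and $B$ is a positive definite matrix of our choice (Section~\ref{sec:noise}). The best choice is a regularized power of $\rho$: the square root for fidelity, and the cube root for the trace norm. We do not know $\rho$, so we work in rounds and take that power of the previous estimate (Section~\ref{sec:tomo}). The matching lower bounds are in Section~\ref{sec:lower}.

\section{Preliminaries}

\subsection{Notation and computational model}

We assume $d\ge2$. The input is a unitary $U$ on $\C^d\otimes\C^{d'}$ with $U\ket0=\ket\psi$, and $\rho$ is the reduced state of $\ket\psi$ on the first factor. A query is one application of $U$ or $U^\dagger$. We count only queries: all other operations are free, and we make no claim about gate complexity. Our algorithms do not use controlled queries, and our lower bounds allow them. We identify a $d\times d$ matrix $H$ with $H\otimes I$, so that $\bra\psi H\ket\psi=\Tr(\rho H)$ and, for Hermitian $H$, $\nrm{H\ket\psi}^2=\Tr(\rho H^2)$.

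A spectrum is a probability vector $\lambda\in\R^d$ in nonincreasing order. We write $\nrm\lambda_p=(\sum_j\lambda_j^p)^{1/p}$ also for $0<p<1$, and $\nrm X_p$ for the same function of the singular values of $X$. The operator norm is $\nrm X$, the positive part of a Hermitian matrix is $X_+$, and $\preceq$ is the positive semidefinite order. We use $0^0=1$, and $q/(q+2)=1$ when $q=\infty$.

\subsection{Standard tools}

The Bures distance extends to a metric on all positive semidefinite matrices~\cite{BJL}, given by
\[
\dB(\rho,\rho')=\min\{\nrm{M-M'}_2: M,M'\in\C^{d\times d},\ MM^\dagger=\rho,\ M'M'^\dagger=\rho'\}.
\]
The Powers--St{\o}rmer inequality~\cite{PS} gives $\dB(\rho,\rho')^2\le\nrm{\sqrt\rho-\sqrt{\rho'}}_2^2\le\nrm{\rho-\rho'}_1$. Writing $\rho-\rho'=(M-M')M^\dagger+M'(M-M')^\dagger$ and using Cauchy--Schwarz, we get for Hermitian $H$
\begin{equation}\label{eq:witness}
|\Tr(H(\rho-\rho'))|\le\dB(\rho,\rho')\Big(\sqrt{\Tr(\rho H^2)}+\sqrt{\Tr(\rho'H^2)}\Big).
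\end{equation}
We also use that $0\prec A\preceq B$ implies $B^{-1}\preceq A^{-1}$ and $A^t\preceq B^t$ for $t\in[0,1]$~\cite[Chapter V]{Bhatia}.

The next lemma is amplitude estimation followed by taking a median. It needs no controlled queries, since a controlled reflection about $\ket\psi$ is a controlled reflection about $\ket0$ conjugated by $U$.

\begin{lemma}[\cite{BHMT}]\label{lem:ae}
For a known $0\preceq E\preceq I$, $\gamma\in(0,1]$ and $L\ge1$, one can estimate $\sqrt{\Tr(\rho E)}$ to within $\gamma$, with failure probability at most $e^{-L}$, using $O(L/\gamma)$ queries.
\end{lemma}

\begin{lemma}\label{lem:net}
Let $X$ be a random matrix with at most $d$ rows and columns such that $\Pr[\re(u^\dagger Xv)>t]\le e^{-t^2/2}$ for all unit vectors $u,v$ and all $t>0$. Then $\Pr[\nrm X>10\sqrt L]\le e^{-3L}$ for every $L\ge d$.
\end{lemma}
\begin{proof}
Both unit spheres have $\frac14$-nets of size at most $9^{2d}$, and $\nrm X$ is at most twice the maximum of $\re(u^\dagger Xv)$ over these nets. By a union bound, the probability is at most $9^{4d}e^{-25L/2}\le e^{-3L}$.
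\end{proof}

\section{Relations between matrix estimates}\label{sec:rel}

All our algorithms produce the same kind of estimate. It depends on a parameter $p\in[0,1]$, which we set to
\[
p=0\ \text{ for the Bures distance},\qquad p=\frac q{q+2}\ \text{ for the Schatten $q$-norm, } q\in[1,\infty].
\]
In particular $p=1/3$ for the trace norm. In this section we define these estimates and convert them to the error bounds of the introduction.

\subsection{The error of a spectrum at a given resolution}

For a spectrum $\lambda$ and $s,\tau>0$, let
\begin{gather*}
\cE_p(\lambda,s)=\min_{0\le k\le d}\Big[\Big(s^{1-p}\sum_{j\le k}\lambda_j^p\Big)^{\frac2{1+p}}+\sum_{j>k}\lambda_j\Big],\\
\varphi_j(\tau)=\min\{\lambda_j,\ \tau^{1-p}\lambda_j^p\},\qquad\Phi(\tau)=\sum_j\varphi_j(\tau).
\end{gather*}
The two rates in the abstract are $\cE_{1/3}(\lambda,d/T)$ and $\cE_0(\lambda,d/T)$. Note that $\cE_p(\lambda,s)\le\cE_p(\lambda,cs)\le c^2\cE_p(\lambda,s)$ for $c\ge1$.

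\begin{lemma}\label{lem:Phi}
The function $\Phi$ has the following properties.
\begin{enumerate}
\item It is continuous, nondecreasing and at most $1$, and $\Phi(\tau)/\tau$ is nonincreasing.
\item If $\tau\le1$, then $\tau\le\tau^{1-p}\le\Phi(\tau)\le d\tau^{1-p}$.
\item If $\tau\le s\sqrt{\Phi(\tau)}$, then $\Phi(\tau)\le4\cE_p(\lambda,s)$. If $\tau\ge s\sqrt{\Phi(\tau)}$, then $\Phi(\tau)\ge\frac12\cE_p(\lambda,s)$.
\item If $p=q/(q+2)$ and $\tau\le s\sqrt{\Phi(\tau)}$, then $\tau^{1-1/q}\Phi(\tau)^{1/q}\le\min\{s\nrm\lambda_p^{1/2},s^{1-1/q}\}$. If $\tau=s\sqrt{\Phi(\tau)}$ and every nonzero $\lambda_j$ is at least $\tau$, then the left-hand side equals $s\nrm\lambda_p^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Claim 1 follows term by term. Claim 2 follows from $\lambda_j\tau^{1-p}\le\varphi_j(\tau)\le\tau^{1-p}$.

For claim 3, write $\Phi=\Phi(\tau)$ and $A_k=\sum_{j\le k}\lambda_j^p$. For every $k$ we have $\Phi\le\tau^{1-p}A_k+\sum_{j>k}\lambda_j$, with equality when $k$ is the number of $\lambda_j$ above $\tau$. If $\tau\le s\sqrt\Phi$, then for every $k$ either $\Phi\le2\sum_{j>k}\lambda_j$ or $\Phi^{(1+p)/2}\le2s^{1-p}A_k$. If $\tau\ge s\sqrt\Phi$, then the $k$ that gives equality satisfies both $\Phi\ge\sum_{j>k}\lambda_j$ and $\Phi^{(1+p)/2}\ge s^{1-p}A_k$.

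For claim 4, $\Phi\le1$ gives $\tau\le s$ and hence the second bound. Next, $\Phi\le\tau^{1-p}A_d$ gives $\tau^{(1+p)/2}\le s\sqrt{A_d}$. Since $1-\frac pq=\frac{1+p}2$ and $\frac12+\frac1q=\frac1{2p}$,
\[
\tau^{1-1/q}\Phi^{1/q}\le\tau^{(1+p)/2}A_d^{1/q}\le sA_d^{1/(2p)}=s\nrm\lambda_p^{1/2}.
\]
Under the additional assumptions both inequalities are equalities.
\end{proof}

\subsection{Conversion to Schatten norms and Bures distance}

From here until Section~\ref{sec:lower}, $\lambda$ is the spectrum of $\rho$.

\begin{definition}[$\tau$-estimate]
Let $a=(1-p)/2\in[0,\frac12]$ and $R_\tau=\tau^{1-a}(\rho+\tau I)^a$. A matrix $Y$ is a $\tau$-estimate of $\rho$ if $Y=\rho+R_\tau X+X^\dagger R_\tau$ for some $X$ with $\nrm X\le1/8$.
\end{definition}

Since $a\le\frac12$, we have $\nrm{(\rho+\tau I)^{-1/2}R_\tau}\le\tau^{1/2}$. Also $\nrm{(\rho+\tau I)^{-1/2}}\le\tau^{-1/2}$. Therefore every $\tau$-estimate satisfies
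\begin{equation}\label{eq:order}
-\tfrac14(\rho+\tau I)\preceq Y-\rho\preceq\tfrac14(\rho+\tau I).
\end{equation}

\begin{lemma}\label{lem:round}
Let $Y$ be a $\tau$-estimate and $\tilde\rho=(Y-2\tau I)_+$. If $p=q/(q+2)$, then $\nrm{\tilde\rho-\rho}_q=O(\tau^{1-1/q}\Phi(\tau)^{1/q})$. If $p=0$, then $\dB(\tilde\rho,\rho)\le4\sqrt{\Phi(\tau)}$.
\end{lemma}
\begin{proof}
Let $P$ project onto the eigenvectors of $\rho$ with eigenvalue above $\tau$, let $k$ be its rank, and write $Q=I-P$ and $R=R_\tau$. By~\eqref{eq:order}, $-\frac\tau4I\preceq Y\preceq\frac54\rho+\frac\tau4I$. So at most $k$ eigenvalues of $Y$ exceed $2\tau$, the rank of $\tilde\rho$ is at most $k$, and $\nrm{\tilde\rho-Y}\le2\tau$.

For the Schatten norm, define $F$ by $\tilde\rho-P\rho=PRX+X^\dagger RP+F$. Then $F$ has rank at most $4k$. Moreover $F=(\tilde\rho-Y)+Q\rho+QRX+X^\dagger RQ$ and $\nrm{QR}\le2\tau$, so $\nrm F\le4\tau$. Hence
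\[
\nrm{\tilde\rho-\rho}_q\le\tfrac14\nrm{PR}_q+4\tau(4k)^{1/q}+\nrm{Q\rho}_q .
\]
If $q=\infty$, then $R=\tau I$ and all three terms are $O(\tau)$. Otherwise $aq=p$, and the claim follows from
\[
\nrm{PR}_q^q\le2\tau^{q-1}\sum_{j\le k}\varphi_j(\tau),\qquad
k\tau^q\le\tau^{q-1}\sum_{j\le k}\varphi_j(\tau),\qquad
\nrm{Q\rho}_q^q\le\tau^{q-1}\sum_{j>k}\varphi_j(\tau).
\]

Now let $p=0$, so that $\Phi(\tau)=k\tau+\sum_{j>k}\lambda_j$ and $\nrm{R-\sqrt{\tau\rho}}\le\tau$. Put $M=\sqrt\rho+\sqrt\tau X^\dagger$. Expanding $MM^\dagger$ gives $\nrm{Y-MM^\dagger}\le\frac\tau4+\frac\tau{64}$, and we have $\nrm{MQ}\le\frac98\sqrt\tau$. So $\rho'=MPM^\dagger$ satisfies $\nrm{\tilde\rho-\rho'}\le4\tau$. Both matrices have rank at most $k$, which gives $\dB(\tilde\rho,\rho')^2\le\nrm{\tilde\rho-\rho'}_1\le8k\tau\le8\Phi(\tau)$. Finally,
\[
\dB(\rho',\rho)^2\le\nrm{MP-\sqrt\rho}_2^2=\tau\nrm{X^\dagger P}_2^2+\nrm{\sqrt\rho\,Q}_2^2\le\Phi(\tau),
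\]
and the triangle inequality finishes the proof.
\end{proof}

\section{First intermezzo: phase oracles for observables with a small second moment}\label{sec:phase}

\begin{theorem}\label{thm:phase}
Let $\sigma,M>0$ and $L\ge1$, and let $(H_x)$ be a finite family of known Hermitian $d\times d$ matrices. With $O(\sigma+\sqrt{ML}+L)$ queries one can implement a unitary $\sum_x\ket x\bra x\otimes V_x$ such that
\[
\nrm{V_x\ket0-e^{\ci\Tr(\rho H_x)}\ket0}\le e^{-L}
\]
for every $x$ with $\Tr(\rho H_x^2)\le\sigma^2$ and $\nrm{H_x}\le M$.
\end{theorem}

The proof has three steps. We approximate the exponential by a product of M\"obius factors. We realize each factor exactly as the phase that a constant signal picks up when it passes one site of a quantum walk. Then we send a long, smooth wave packet through all the sites.

\subsection{The exponential as a product of M\"obius factors}

\begin{lemma}\label{lem:mobius}
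For every $n\ge1$ there are $\alpha_1,\dots,\alpha_n\in\C$ with $|\alpha_j|<1$ such that
\[
\Big|\prod_{j=1}^n\frac{1+\alpha_j\mu}{1+\bar\alpha_j\mu}-e^{\ci n\mu/4}\Big|\le4\cdot2^{-n}\qquad\text{for all }\mu\in[-1,1].
\]
\end{lemma}
\begin{proof}
Let $P(u)=\sum_{k\le n}(\ci nu/8)^k/k!$. For complex $|u|\le1$, the bound $k!\ge(k/e)^k$ gives
\[
|e^{-\ci nu/8}P(u)-1|\le e^{n/8}\sum_{k>n}(e/8)^k\le(e^{9/8}/8)^n\le2^{-n}.
\]
So $P$ has no zero in the closed unit disc, and $P(u)=\prod_j(1+\alpha_ju)$ with $|\alpha_j|<1$. For $\mu\in[-1,1]$ the product in the statement is $P(\mu)/\overline{P(\mu)}=e^{\ci n\mu/4}(1+\xi)/(1+\bar\xi)$ for some $|\xi|\le2^{-n}$.
\end{proof}

\subsection{Realizing one factor}

Fix a Hermitian matrix $A$ and a number $\alpha$ with $|\alpha|\le1$ and $\im\alpha>0$. Let $C=(I+\ci A)(I-\ci A)^{-1}$, which is unitary, and let $\gamma=\sqrt{\im\alpha}$. Define a $2\times2$ matrix $S$ by
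\begin{equation}\label{eq:S}
S(1,\gamma)=(1,\gamma),\qquad S(\bar\alpha,\ci\gamma)=(\alpha,-\ci\gamma).
\end{equation}
The two input vectors are linearly independent, and $S$ preserves their norms and their inner product $\re\alpha$. So $S$ is unitary. It is not diagonal, because a diagonal matrix that fixes $(1,\gamma)$ is the identity. On a flag qubit and the register of $U$, let
\[
J=S\otimes\ket\psi\bra\psi-I\otimes(I-\ket\psi\bra\psi).
\]
This unitary is a known gate conjugated by $U$, so it costs two queries.

A \emph{site} receives amplitudes $a_0,a_1,\dots$ with $\sum_t|a_t|^2\le1$, stores a vector $\ket{c_t}$, and emits amplitudes $a_0',a_1',\dots$ according to
\[
\ket{c_0}=0,\qquad J\big(a_t\ket0\ket\psi+\ket1\ket{c_t}\big)=a_t'\ket0\ket\psi+\ket1\ket{c_t'},\qquad\ket{c_{t+1}}=C\ket{c_t'}.
\]
We write $a(z)=\sum_ta_tz^t$, and similarly for the other sequences. By unitarity all the sequences are bounded, so these series converge for $|z|<1$.

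\begin{lemma}\label{lem:site}
We have $a'(z)=f(z)a(z)$ for a rational function $f$ with $|f|\le1$ on the closed unit disc. Suppose further that $\nrm{A\ket\psi}\le\frac1{10}$, $0<\eta\le\frac14$ and $\eta\nrm A\le\frac12$. Then $f$ has no pole in the disc $|z-1|\le\eta$, it satisfies $|f(z)|\le|z|^{18}$ on the part of this disc where $|z|\ge1$, and
\[
f(1)=\frac{1+\alpha\mu}{1+\bar\alpha\mu},\qquad\text{where }\mu=\bra\psi A\ket\psi .
\]
\end{lemma}
\begin{proof}
Define the rational functions
\[
\nu(z)=\ci\bra\psi(I-zC)(I+zC)^{-1}\ket\psi,\qquad f(z)=\frac{1+\alpha\nu(z)}{1+\bar\alpha\nu(z)} .
\]
Wherever $I+zC$ is invertible,
\begin{equation}\label{eq:modulus}
|1+\bar\alpha\nu|^2-|1+\alpha\nu|^2=4\im\alpha\,\im\nu=4\im\alpha\,(1-|z|^2)\,\nrm{(I+zC)^{-1}\ket\psi}^2 .
\end{equation}
So for $|z|<1$ the denominator of $f$ is nonzero and $|f|<1$. Being rational, $f$ is then analytic and bounded by $1$ on the closed unit disc.

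Let $|z|<1$. Since $J$ negates the part of $\ket{c_t}$ orthogonal to $\ket\psi$, we have $c(z)+c'(z)=2\gamma h\ket\psi$ for some scalar $h=h(z)$. Also $c(z)=zCc'(z)$, so $c'(z)=2\gamma h(I+zC)^{-1}\ket\psi$ and $\bra\psi(c'(z)-c(z))=-2\ci\gamma h\nu$. The $\ket\psi$-components of $c(z)$ and $c'(z)$ are therefore $\gamma h(1+\ci\nu)$ and $\gamma h(1-\ci\nu)$, and the definition of $J$ gives
\[
S\big(a(z),\ \gamma h(1+\ci\nu)\big)=\big(a'(z),\ \gamma h(1-\ci\nu)\big).
\]
By~\eqref{eq:S} and linearity, $S$ maps $(h(1+\bar\alpha\nu),\gamma h(1+\ci\nu))$ to $(h(1+\alpha\nu),\gamma h(1-\ci\nu))$. Subtracting, we find that $S$ maps $(a(z)-h(1+\bar\alpha\nu),0)$ to $(a'(z)-h(1+\alpha\nu),0)$. As $S$ is unitary and not diagonal, both vectors are zero. Thus $a'(z)=f(z)a(z)$.

Now let $|z-1|\le\eta$. The normal matrix $G=(1+z)I+\ci(z-1)A$ has all its eigenvalues of modulus at least $2-\frac14-\frac12\ge1$, and
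\[
(I+zC)^{-1}=G^{-1}(I-\ci A),\qquad(I-zC)(I+zC)^{-1}=G^{-1}\big((1-z)I-\ci(1+z)A\big).
\]
It follows that $\nu(1)=\mu$, that $|\nu(z)|\le\frac14+\frac94\cdot\frac1{10}<\frac12$, and that $\nrm{(I+zC)^{-1}\ket\psi}^2\le1.01$. In particular $|1+\bar\alpha\nu|\ge\frac12$. For $|z|\ge1$, equation~\eqref{eq:modulus} and Bernoulli's inequality give $|f(z)|^2\le1+18(|z|^2-1)\le|z|^{36}$.
\end{proof}

\subsection{Combining the factors}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
We describe $V_x$ for one $H=H_x$ that satisfies the two promises. Only the known gates $C$ will depend on $x$, so controlling these gates on $x$ gives the theorem. Let $\ell=\lceil3L\rceil+\ell_0$ for a sufficiently large constant integer $\ell_0$, and set
\[
n=\lceil40\sigma+\sqrt{ML}\rceil+\ell,\quad A=\frac{4H}n,\quad\eta=\min\Big\{\frac14,\frac n{8M}\Big\},\quad b=\Big\lceil\frac4\eta\Big\rceil,\quad N=19n+b\ell .
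\]
Then $A$ and $\eta$ satisfy the assumptions of Lemma~\ref{lem:site}. Since $b\ell=O(L+ML/n)$, we have $N=O(\sigma+\sqrt{ML}+L)$.

\emph{The walk.} Add a position register with values $j\in\mathbb Z$. Only $O(N)$ positions will be visited. Take $\alpha_1,\dots,\alpha_n$ from Lemma~\ref{lem:mobius}. At position $j\in\{1,\dots,n\}$, use the matrices $S,C$ of the pair $(\alpha_j,A)$ if $\im\alpha_j>0$, and those of $(-\alpha_j,-A)$ if $\im\alpha_j<0$. If $\alpha_j$ is real, and at all other positions, use $S=C=I$, so that amplitudes pass unchanged and $f=1$. One step of the walk applies the $J$ of the current position. It then applies $C$ if the flag is $1$, and increments the position if the flag is $0$. Since every $J$ is a known gate conjugated by $U$, a step costs two queries.

Let $f_j$ be the function of position $j$, and let $F=\prod_{j=1}^nf_j$. By Lemmas~\ref{lem:mobius} and~\ref{lem:site},
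\begin{equation}\label{eq:F1}
|F(1)-e^{\ci\Tr(\rho H)}|\le4\cdot2^{-\ell}.
\end{equation}

\emph{The wave packet.} Consider the polynomial
\[
v(z)=\sum_tv_tz^t=\frac{1-z^N}{1-z}\Big(\frac{1-z^b}{b(1-z)}\Big)^{\ell}.
\]
Its coefficients lie in $[0,1]$ and sum to $N$, so their Euclidean norm satisfies $\nrm v\le\sqrt N$. Start the walk in the state $\nrm v^{-1}\sum_tv_t\ket{1-t}\ket0\ket\psi$. After $t$ steps, the amplitude that arrives at position $1$ is $v_t/\nrm v$. What a site emits arrives at the next position one step later. Hence the amplitude that arrives at position $n+1$ after $t$ steps is $y_t/\nrm v$, where
\[
y(z)=\sum_ty_tz^t=z^nF(z)v(z).
\]
After $2N-1$ steps, the overlap of the walk with $(2N)^{-1/2}\sum_{j=n+1}^{n+2N}\ket j\ket0\ket\psi$ is therefore $(\sqrt{2N}\nrm v)^{-1}\sum_{t<2N}y_t$. Let $W$ prepare the initial state, take these steps, unprepare the latter state, and rotate an extra qubit so that it keeps amplitude $\nrm v/\sqrt{2N}$ on $\ket0$. Then $W$ makes $4N$ queries, and
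\[
w:=\bra0W\ket0=\frac1{2N}\sum_{t<2N}y_t .
\]

\emph{The error.} Let $\Gamma$ be the boundary of the union of the discs $|z|\le1$ and $|z-1|\le\eta$. By Lemma~\ref{lem:site}, $y$ has no pole in this union. Taking residues at $0$ and $1$,
\[
\sum_{t<2N}y_t-NF(1)=\frac1{2\pi\ci}\oint_\Gamma\frac{y(z)}{z^{2N}(1-z)}\,dz .
\]
On $\Gamma$ we have $|z|\ge1$ and $|1-z|\ge\eta\ge4/b$. So $|z^nF(z)|\le|z|^{19n}$ and $|v(z)|\le2^{1-\ell}|z|^{N+b\ell}/|1-z|$ there. By the choice of $N$ the powers of $|z|$ cancel, and the integrand is at most $2^{1-\ell}/|1-z|^2$ in absolute value. Treating the two arcs of $\Gamma$ separately,
\[
\oint_\Gamma\frac{|dz|}{|1-z|^2}\le\frac{2\pi\eta}{\eta^2}+2\int_\eta^\pi\frac{\pi^2}{4\theta^2}\,d\theta\le\frac{4\pi}\eta .
\]
Hence $|\sum_{t<2N}y_t-NF(1)|\le2^{-\ell}\cdot4/\eta\le2^{-\ell}N$. With~\eqref{eq:F1} this gives $|2w-e^{\ci\Tr(\rho H)}|\le5\cdot2^{-\ell}$.

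Finally we apply one round of amplitude amplification: $V_x=-WR_0W^\dagger R_0W$ with $R_0=I-2\ket0\bra0$. Then $\bra0V_x\ket0=(3-4|w|^2)w=e^{\ci\Tr(\rho H)}+O(2^{-\ell})$. Since $V_x$ is unitary, $\nrm{V_x\ket0-e^{\ci\Tr(\rho H)}\ket0}^2=O(2^{-\ell})$, which is at most $e^{-2L}$ when $\ell_0$ is large enough.
\end{proof}

\section{Second intermezzo: estimating a state with noise of a chosen shape}\label{sec:noise}

We now run gradient estimation with this phase oracle and a Gaussian window. The error is then close to a Gaussian matrix, whose norm concentrates so well that no repetition is needed.

\begin{proposition}\label{prop:noise}
Given a positive definite $B\in\C^{d\times d}$ and numbers $w>0$ and $L\ge d$, there is an algorithm that makes $O(L(1+w+\nrm{B^{-1}}^{1/2}))$ queries and outputs a Hermitian matrix $Y$. If $\Tr(\rho B^{-2})\le w^2$, then with probability at least $1-e^{-L}$ we have $Y=\rho+BZ+ZB$ for a Hermitian $Z$ with $\nrm Z\le1$.
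\end{proposition}
\begin{proof}
It suffices to get failure probability $O(e^{-L})$, since we can increase $L$ by a constant.

\emph{The observables.} Let $x\mapsto G_x$ be a linear isometry from $\R^{d^2}$ onto the Hermitian matrices with the trace inner product. The map $\cL(X)=BX+XB$ is self-adjoint and invertible on this space. Put $\beta=5\sqrt L$ and $H_x=\beta\cL^{-1}(G_x)$. Then $\Tr(\rho H_x)=\langle\mu,x\rangle$, where $\mu$ is defined by $G_\mu=\beta\cL^{-1}(\rho)$. The coordinates of $\mu$ are bounded in absolute value by $\mu_{\max}=\beta\nrm{B^{-1}}$, which does not depend on $\rho$.

In an eigenbasis of $B$, with eigenvalues $b_i$, we have $(H_xB)_{ij}=\beta\frac{b_j}{b_i+b_j}(G_x)_{ij}$. So $\nrm{H_xB}_2\le\beta\nrm x$. For unit vectors $u,v$, both $\re(u^\dagger G_xv)$ and $\re(u^\dagger H_xBv)/\beta$ are thus linear functionals of $x$ of norm at most $1$. For a standard Gaussian vector $g$, Lemma~\ref{lem:net} gives
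\begin{equation}\label{eq:gauss}
\Pr[\nrm{G_g}>2\beta]\le e^{-3L},\qquad\Pr[\nrm{H_gB}>50L]\le e^{-3L}.
\end{equation}
Call $x$ \emph{good} if $\nrm{H_xB}<51L$. For good $x$,
\[
\nrm{H_x}\le51L\nrm{B^{-1}}=:M,\qquad\sqrt{\Tr(\rho H_x^2)}=\nrm{H_xB\,B^{-1}\sqrt\rho}_2\le51Lw=:\sigma .
\]

\emph{The algorithm.} For a small $h>0$, let $\mathcal G=\{kh:k\in\mathbb Z,\ |k|\le h^{-2}\}$, and let $\omega(t)\propto e^{-t^2/4}$ be a unit vector indexed by $t\in\mathcal G$. Prepare $d^2$ registers in the state $\sum_t\omega(t)\ket t$, so that together they hold $x\in\mathcal G^{d^2}$. Apply Theorem~\ref{thm:phase} with parameters $\sigma,M,L$. This takes the stated number of queries, for any $h$. As in the unbiased phase estimation of~\cite{ACGN}, measure each register in a randomly shifted Fourier basis. This basis consists of the vectors $|\mathcal G|^{-1/2}\sum_te^{\ci ty}\ket t$, where $y$ ranges over a progression in $[-\pi/h,\pi/h)$ with spacing $2\pi/(h|\mathcal G|)$ and a uniformly random offset, chosen independently for each register. Collect the outcomes in $y\in\R^{d^2}$ and output
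\[
Y=\beta^{-1}\cL(G_y)=\rho+\cL(Z),\qquad\text{where }Z=\beta^{-1}G_{y-\mu}.
\]

\emph{The analysis.} As $h\to0$, the distribution $\prod_k\omega(x_k)^2$ converges weakly to the standard Gaussian. The points that are not good form a closed set, so by~\eqref{eq:gauss} their weight is at most $2e^{-3L}$ for small $h$. The state before the measurement is then $O(e^{-L})$-close to the ideal product state $\bigotimes_k\sum_t\omega(t)e^{\ci\mu_kt}\ket t$, with the workspace in $\ket0$.

On the ideal state the errors $y_k-\mu_k$ are independent. On $|u|<\pi/h-\mu_{\max}$, each of them has density $\frac h{2\pi}|\sum_t\omega(t)e^{-\ci tu}|^2$. By convergence of Riemann sums, this tends pointwise to $\sqrt{2/\pi}\,e^{-2u^2}$, the density of a centered Gaussian of variance $\frac14$. The total variation distance is the integral of the positive part of the Gaussian density minus the actual one. By dominated convergence it tends to $0$, uniformly in $\rho$. We may thus fix $h$, depending only on $B$ and $L$, so that $y-\mu$ is $e^{-L}$-close in total variation distance to $g/2$. By~\eqref{eq:gauss}, the actual algorithm then has $\nrm Z\le1$ except with probability $O(e^{-L})$.
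\end{proof}

\section{Mixed-state tomography}\label{sec:tomo}

Throughout this section $p\in[0,1]$, $a=(1-p)/2$, $\delta\in(0,\frac13]$ and $D=d+\ln(1/\delta)$.

\subsection{Refining an estimate}

Proposition~\ref{prop:noise} would give a $\tau$-estimate if we could take $B$ proportional to $R_\tau$. The next lemma shows that it is enough to know $\rho+\tau I$ up to a constant factor.

\begin{lemma}\label{lem:step}
Let $\tau\in(0,1]$ and $L\ge d$, and suppose we know a matrix $\Sigma$ with $\frac12(\rho+\tau I)\preceq\Sigma\preceq2(\rho+\tau I)$. There is a procedure that, with probability at least $1-2e^{-L}$, makes $O(L\sqrt{\Phi(\tau)}/\tau)$ queries and returns a $\tau$-estimate $Y$ together with a number $\theta\in[\frac13\sqrt{\Phi(\tau)},3\sqrt{\Phi(\tau)}]$.
\end{lemma}
\begin{proof}
Write $R=R_\tau$, $\Phi=\Phi(\tau)$ and $\tilde R=\tau^{1-a}\Sigma^a$. Since $2a\le1$, operator monotonicity gives
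\begin{equation}\label{eq:Rtilde}
\tfrac12R^2\preceq\tilde R^2\preceq2R^2 .
\end{equation}
Let $E=\frac12\tau^2\tilde R^{-2}$. Then $\frac14\tau^2R^{-2}\preceq E\preceq\tau^2R^{-2}\preceq I$. Moreover,
\[
\tau^2\Tr(\rho R^{-2})=\sum_j\lambda_j\Big(\frac\tau{\lambda_j+\tau}\Big)^{1-p}\in[\Phi/2,\Phi],
\]
so $\Tr(\rho E)\in[\Phi/8,\Phi]$. Use Lemma~\ref{lem:ae} to estimate $\sqrt{\Tr(\rho E)}$ to within $\sqrt\tau$, and let $\theta$ be the estimate plus $\sqrt\tau$. If this succeeds, then $\sqrt{\Tr(\rho E)}\le\theta\le3\sqrt\Phi$, because $\tau\le\Phi$.

Now let $B=\tilde R/12$. We have $\Tr(\rho B^{-2})=288\Tr(\rho E)/\tau^2\le(17\theta/\tau)^2$ and $\nrm{B^{-1}}\le17/\tau$. Proposition~\ref{prop:noise} with $w=17\theta/\tau$ returns $Y=\rho+RX+X^\dagger R$ with $X=R^{-1}BZ$. By~\eqref{eq:Rtilde}, $\nrm X\le\sqrt2/12<1/8$. The two steps together take $O(L(\sqrt\Phi/\tau+1/\sqrt\tau))$ queries, and $1/\sqrt\tau\le\sqrt\Phi/\tau$.
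\end{proof}

We apply the lemma at resolutions $1,\frac12,\frac14,\dots$. The numbers $\theta$ tell us how expensive the rounds have become, and hence when to stop.

\begin{algorithm}[ht]
\caption{Spectrum-adaptive tomography}\label{alg}
\textbf{Input:} $p\in[0,1]$, $s\in(0,1]$ and $\delta$.
\begin{enumerate}
\item Let $\tau_k=2^{-k}$, let $K^*$ be the least $k\ge0$ with $\tau_k^{(1+p)/2}\le s/3$, and set $Y_{-1}=0$.
\item For $k=0,1,\dots,K^*$:
\begin{enumerate}
\item Set $\Sigma=Y_{k-1}+\tau_kI$. Abort if $\Sigma$ is not positive definite.
\item Apply Lemma~\ref{lem:step} with $\tau_k$, $\Sigma$ and $L_k=D+2+K^*-k$, obtaining $Y_k$ and $\theta_k$.
\item If $\tau_k\le s\theta_k$, return $(\tau_k,Y_k)$.
\end{enumerate}
\item Abort.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:alg}
With probability at least $1-\delta$, Algorithm~\ref{alg} makes $O(D/s)$ queries and returns a pair $(\tau,Y)$ such that $Y$ is a $\tau$-estimate and $\tau\le3s\sqrt{\Phi(\tau)}$.
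\end{proposition}
\begin{proof}
In round $0$ we have $\Sigma=I$, which satisfies the assumption of Lemma~\ref{lem:step}. If $Y_{k-1}$ is a $2\tau_k$-estimate, then~\eqref{eq:order} gives $\pm(Y_{k-1}-\rho)\preceq\frac12(\rho+\tau_kI)$, so the assumption holds in round $k$ too. Hence all executed rounds succeed, except with probability at most $\sum_{k\le K^*}2e^{-L_k}\le\delta$. Assume that they do.

If round $K^*$ is reached, then $s\theta_{K^*}\ge\frac s3\tau_{K^*}^{(1-p)/2}\ge\tau_{K^*}$ by claim 2 of Lemma~\ref{lem:Phi}. So the algorithm returns in some round $K\le K^*$, and $\tau_K\le s\theta_K\le3s\sqrt{\Phi(\tau_K)}$.

It remains to count the queries. The last inequality and $\Phi(\tau)\le d\tau^{1-p}$ give $\tau_K^{(1+p)/2}\le3s\sqrt d$. Hence $K^*-K\le\lceil\log_2(81d)\rceil$ and $L_k=O(D+K-k)$. Let $Q_k=\sqrt{\Phi(\tau_k)}/\tau_k$. Claim 1 of Lemma~\ref{lem:Phi} gives $\sqrt2\,Q_{k-1}\le Q_k\le2Q_{k-1}$. If $K=0$, then $Q_K=1$. Otherwise the algorithm did not return in round $K-1$, which means that $Q_{K-1}<3/s$. In both cases $Q_K\le6/s$. The number of queries is therefore
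\[
\sum_{k\le K}O(L_kQ_k)=O\Big(\frac1s\sum_{k\le K}(D+K-k)\,2^{-(K-k)/2}\Big)=O(D/s).\qedhere
\]
\end{proof}

\subsection{Tomography for every spectrum}

\begin{theorem}\label{thm:main}
Let $T\ge1$, $\delta\in(0,\frac13]$, $q\in[1,\infty]$ and $D=d+\ln(1/\delta)$. For each of the following bounds there is an algorithm that makes at most $T$ queries and, for every state $\rho$ and every unitary $U$ preparing a purification of it, outputs a density matrix $\hat\rho$ that satisfies the bound with probability at least $1-\delta$:
\begin{align*}
\dB(\hat\rho,\rho)^2&=O\big(\cE_0(\lambda,D/T)\big),\\
\nrm{\hat\rho-\rho}_1&=O\big(\cE_{1/3}(\lambda,D/T)\big),\\
\nrm{\hat\rho-\rho}_q&=O\Big(\min\Big\{\frac DT\nrm\rho_{q/(q+2)}^{1/2},\ \Big(\frac DT\Big)^{1-1/q}\Big\}\Big).
\end{align*}
Here $\lambda$ is the spectrum of $\rho$, which is not given to the algorithm.
\end{theorem}
\begin{proof}
Choose $p$ for the desired metric as in Section~\ref{sec:rel}. Let $C_0\ge1$ be the constant in the query bound of Proposition~\ref{prop:alg}, and put $s=C_0D/T$. Replacing $D/T$ by $s$ or $3s$ changes the three bounds only by constant factors.

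If $s>1$, then $\cE_p(\lambda,s)\ge\min_{u\in[0,1]}(u^2+1-u)=\frac34$ and $\nrm\rho_{q/(q+2)}\ge1$. All three bounds are then trivial, and we output $I/d$. Otherwise we run Algorithm~\ref{alg}, and output $I/d$ if it aborts or tries to exceed $T$ queries. With probability at least $1-\delta$ it returns a $\tau$-estimate $Y$ with $\tau\le3s\sqrt{\Phi(\tau)}$. We output a density matrix $\hat\rho$ that is closest to $\tilde\rho=(Y-2\tau I)_+$ in the desired metric. By the triangle inequality, the error of $\hat\rho$ is at most twice that of $\tilde\rho$. The bounds now follow from Lemma~\ref{lem:round} and from claims 3 and 4 of Lemma~\ref{lem:Phi}, applied with $3s$.
\end{proof}

\begin{corollary}\label{cor:rank}
Let $\eps\in(0,1]$, and let $\rho$ have rank at most $r$. With failure probability at most $\delta$, one can estimate $\rho$ to Bures distance $\eps$ with $O(r(d+\log(1/\delta))/\eps)$ queries, and to Schatten $q$-norm error $\eps$ with $O(r^{1/q}(d+\log(1/\delta))/\eps)$ queries.
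\end{corollary}
\begin{proof}
Taking $k=r$ shows that $\cE_0(\lambda,s)\le(rs)^2$. H\"older's inequality gives $\nrm\rho_{q/(q+2)}\le r^{2/q}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

For a spectrum $\lambda$, let $\cS(\lambda)$ be the set of states whose $j$-th largest eigenvalue lies in $[\lambda_j/2,2\lambda_j]$ for every $j$. The bounds of Theorem~\ref{thm:main} vary by at most a constant factor over this set. We show that for $\delta=1/3$ they cannot be improved, even by an algorithm designed for one $\lambda$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $\lambda$ be a spectrum with smallest nonzero entry $\lambda_r$, and consider an algorithm that makes $T\ge1$ possibly controlled queries and outputs a state $\hat\rho$. For each of the following inequalities there are $\rho\in\cS(\lambda)$ and a unitary on $\C^d\otimes\C^{d+1}$ preparing a purification of $\rho$, on which the inequality holds with probability more than $1/3$:
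\begin{align*}
\dB(\hat\rho,\rho)^2&\ge c\,\cE_0(\lambda,d/T),\\
\nrm{\hat\rho-\rho}_1&\ge c\,\cE_{1/3}(\lambda,d/T),\\
\nrm{\hat\rho-\rho}_q&\ge c\,\frac dT\nrm\lambda_{q/(q+2)}^{1/2}\qquad\text{(for any fixed $q\in[1,\infty]$, provided $T\ge d/\lambda_r$)}.
\end{align*}
\end{theorem}

As in~\cite{ACGN}, we hide a string of bits in the state. Here the bits have unequal weights, which are matched to the spectrum. We show that a constant weighted fraction of them stays hidden after $T$ queries, by the adversary method~\cite{Ambainis} and Assouad's argument~\cite{Assouad}. We then show that wrong bits force a large error.

\subsection{A family of states for a given spectrum}

Choose $p$ for the metric as in Section~\ref{sec:rel}, and let $s=d/(100T)$. By Lemma~\ref{lem:Phi}, the continuous function $\tau/\sqrt{\Phi(\tau)}$ takes every positive value. So we can fix $\tau$ with $\tau=s\sqrt{\Phi(\tau)}$. Write $\varphi_j=\varphi_j(\tau)$ and $\Phi=\Phi(\tau)$.

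Let $m=\lceil d/2\rceil$ and $n=d-m\ge d/3$. Since the $\varphi_j$ are nonincreasing, $\Phi'=\sum_{j\le m}\varphi_j$ is at least $\Phi/2$. For $j\le m$, define
\[
w_j=\frac{\varphi_j}{n\Phi'},\qquad t_j=\min\{1,\tau/\lambda_j\}^{(1+p)/2},
\]
with $t_j=0$ if $\lambda_j=0$. Below, sums over $i,j$ range over $1\le i\le n$ and $1\le j\le m$. We have
\begin{equation}\label{eq:balance}
\sum_{i,j}w_j=1,\qquad\varphi_jt_j^2\lambda_j=\min\{\lambda_j,\tau\}^2\le\tau^2 .
\end{equation}
Let $\kappa=1/(40\sqrt d)$ and $\Lambda=\diag(\lambda)$. For a sign matrix $x\in\{\pm1\}^{n\times m}$, put
\[
N_x=\kappa\sum_{i,j}x_{ij}t_j\ket{m+i}\bra j,\qquad\Psi_x=\zeta(I+N_x)\sqrt\Lambda,\qquad\rho_x=\Psi_x\Psi_x^\dagger .
\]
Here $\zeta=(1+\kappa^2n\sum_jt_j^2\lambda_j)^{-1/2}$ makes $\rho_x$ a state. It does not depend on $x$, and $\zeta^2\in[0.99,1]$.

Call $x$ \emph{typical} if its operator norm is at most $10\sqrt d$. By Hoeffding's inequality and Lemma~\ref{lem:net}, a uniformly random $x$ is typical with probability at least $1-e^{-6}$. For typical $x$ we have $\nrm{N_x}\le\frac14$. The $j$-th singular value of $\Psi_x$ then lies between $\frac34\zeta\sqrt{\lambda_j}$ and $\frac54\sqrt{\lambda_j}$, so $\rho_x\in\cS(\lambda)$.

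The vector $\ket{\psi_x}=\sum_{k,l\le d}(\Psi_x)_{kl}\ket k\ket l$ purifies $\rho_x$. We label the basis of $\C^d\otimes\C^{d+1}$ so that the initial state $\ket0$ is $\ket1\ket{d+1}$, which is orthogonal to every $\ket{\psi_x}$. Let $u_x=\ket0-\ket{\psi_x}$ and $U_x=I-u_xu_x^\dagger$. Since $\nrm{u_x}^2=2$, this is a reflection. It satisfies $U_x\ket0=\ket{\psi_x}$ and $U_x^\dagger=U_x$.

\subsection{The signs stay hidden}

Let $h(x,y)=\sum_{i,j}w_j\mathbf 1[x_{ij}\ne y_{ij}]\in[0,1]$ be the weighted Hamming distance.

\begin{lemma}\label{lem:adv}
For every algorithm that makes $T$ queries to $U_x$ and outputs a sign matrix $\hat x$, there is a typical $x$ on which $h(x,\hat x)\ge\frac1{10}$ with probability more than $\frac13$.
\end{lemma}
\begin{proof}
Defer all measurements, and let $\xi_x$ be the state of the algorithm on input $U_x$ at a given time. Let $x^{ij}$ be $x$ with entry $(i,j)$ flipped. For uniformly random $x$, consider
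\[
\mathcal W=\E_x\sum_{i,j}w_j\re\langle\xi_x,\xi_{x^{ij}}\rangle .
\]
Initially $\mathcal W=1$, and only queries change it.

For $y=x^{ij}$ we have $u_x-u_y=\pm\Delta_j\ket{m+i}\ket j$ with $\Delta_j=2\zeta\kappa t_j\sqrt{\lambda_j}$, and
\[
U_y-U_x=(u_x-u_y)u_x^\dagger+u_y(u_x-u_y)^\dagger .
\]
Let $O_x$ be the possibly controlled query, and let $P_{ij}$ project the query register onto $\ket{m+i}\ket j$. The query changes $\langle\xi_x,\xi_y\rangle$ by
\[
|\langle O_x\xi_x,(O_y-O_x)\xi_y\rangle|\le\sqrt2\,\Delta_j\big(\nrm{P_{ij}O_x\xi_x}+\nrm{P_{ij}\xi_y}\big).
\]
The $P_{ij}$ are mutually orthogonal, so $\sum_{i,j}w_j\Delta_j\nrm{P_{ij}\xi}\le(\sum_{i,j}w_j^2\Delta_j^2)^{1/2}$ for every unit vector $\xi$. For each $(i,j)$ the matrix $x^{ij}$ is uniformly distributed, so in the expectation we may replace $\nrm{P_{ij}\xi_y}$ by $\nrm{P_{ij}\xi_x}$. By~\eqref{eq:balance},
\[
\sum_{i,j}w_j^2\Delta_j^2\le\frac{4\kappa^2\tau^2}{n\Phi'}\le\frac{24\,\tau^2}{1600\,d^2\,\Phi}=\frac{24\,s^2}{1600\,d^2}.
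\]
Hence one query changes $\mathcal W$ by at most $2\sqrt2\cdot\sqrt{24}\,s/(40d)\le s/(2d)$. At the end of the algorithm $\mathcal W\ge1-\frac1{200}$, and by Jensen's inequality
\[
\E_x\sum_{i,j}w_j\nrm{\xi_x-\xi_{x^{ij}}}\le\sqrt{2-2\mathcal W}\le\tfrac1{10}.
\]
The probabilities of getting entry $(i,j)$ wrong on the inputs $x$ and $x^{ij}$ sum to at least $1-\nrm{\xi_x-\xi_{x^{ij}}}$. So $\E\,h(x,\hat x)\ge0.45$, and since $h\le1$ we get $\Pr[h(x,\hat x)\ge\frac1{10}]\ge0.35$. This exceeds $\frac13+e^{-6}$, so some typical $x$ is as claimed.
\end{proof}

\subsection{From wrong signs to estimation error}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given the output $\hat\rho$, choose $\hat x$ so that $\rho_{\hat x}$ is closest to $\hat\rho$ in the metric under consideration. Then the distance from $\hat\rho$ to $\rho_x$ is at least half the distance from $\rho_{\hat x}$ to $\rho_x$. By Lemma~\ref{lem:adv}, it suffices to bound from below the distance between $\rho_x$ and $\rho_y$, for typical $x$ and arbitrary $y$ with $h(x,y)\ge\frac1{10}$.

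For $j\le m$, let $g_j=\max\{1,\lambda_j/\tau\}^{(3p-1)/2}$ if $\lambda_j>0$, and $g_j=0$ otherwise. Then $g_jt_j\lambda_j=\varphi_j$. Consider the observable
\[
H=\kappa\sum_{i,j}x_{ij}g_j\big(\ket{m+i}\bra j+\ket j\bra{m+i}\big).
\]
Since $x$ is typical, $\nrm H_{q'}\le2\kappa\nrm x\nrm g_{q'}\le\nrm g_{q'}$ for all $q'\in[1,\infty]$. The $(m+i,j)$ entry of $\rho_y$ is $\zeta^2\kappa y_{ij}t_j\lambda_j$, so
\begin{equation}\label{eq:corr}
\Tr(H(\rho_x-\rho_y))=4\zeta^2\kappa^2n\Phi'\,h(x,y)=\Omega(\Phi).
\end{equation}
By claim 3 of Lemma~\ref{lem:Phi}, $\Phi\ge\frac12\cE_p(\lambda,s)=\Omega(\cE_p(\lambda,d/T))$.

\emph{Trace norm.} Here $p=1/3$, so $\nrm H\le\nrm g_\infty\le1$. Then~\eqref{eq:corr} gives $\nrm{\rho_x-\rho_y}_1=\Omega(\Phi)$.

\emph{Bures distance.} Here $p=0$, so $g_j=t_j$, $t_j^2\lambda_j=\varphi_j$ and $H=N_x+N_x^\dagger$. For every sign matrix $z$ we have $\nrm{N_z\sqrt\Lambda}_2^2=\kappa^2n\Phi'\le\Phi$. Since $\lambda_{m+i}\le\lambda_j$, also $\nrm{N_x^\dagger\sqrt\Lambda}_2^2=\kappa^2\sum_{i,j}t_j^2\lambda_{m+i}\le\Phi$. Therefore
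\[
\sqrt{\Tr(\rho_zH^2)}=\nrm{H\Psi_z}_2\le\nrm{H\sqrt\Lambda}_2+\nrm H\,\nrm{N_z\sqrt\Lambda}_2\le3\sqrt\Phi .
\]
Now~\eqref{eq:witness} and~\eqref{eq:corr} give $\dB(\rho_x,\rho_y)^2=\Omega(\Phi)$.

\emph{Schatten norms.} If $T\ge d/\lambda_r$, then $\tau\le s\le\lambda_r$. Let $\frac1q+\frac1{q'}=1$. For $q>1$ we have $q'(3p-1)/2=p$, so $g_j^{q'}=\varphi_j/\tau$. Thus $\nrm H_{q'}\le(\Phi/\tau)^{1-1/q}$, and we saw above that this holds for $q=1$ too. By H\"older's inequality and~\eqref{eq:corr}, $\nrm{\rho_x-\rho_y}_q=\Omega(\tau^{1-1/q}\Phi^{1/q})$. By claim 4 of Lemma~\ref{lem:Phi}, this is $\Omega(s\nrm\lambda_p^{1/2})$.
\end{proof}

\begin{corollary}\label{cor:ranklower}
Let $1\le r\le d$, and consider states of rank at most $r$ and any failure probability $\delta\in[e^{-d},\frac13]$. For $\eps$ below an absolute constant, tomography with error $\eps$ in trace norm or in Bures distance has query complexity $\Theta(dr/\eps)$. For $T\ge d$ and $q\in[1,\infty]$, the optimal Schatten $q$-norm error with $T$ queries is $\Theta(\min\{r^{1/q}d/T,\ (d/T)^{1-1/q}\})$.
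\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main} and Corollary~\ref{cor:rank}, since $D\le2d$. For the lower bounds, let $\lambda$ be uniform on $r$ entries, so that all states in $\cS(\lambda)$ have rank $r$. Considering $k\le r/2$ and $k>r/2$ separately shows that $\cE_{1/3}(\lambda,d/T)=\Omega(\min\{1,dr/T\})$. Theorem~\ref{thm:lower} then gives the bound for the trace norm, and hence for the Bures distance. For the Schatten norms, take $\lambda$ uniform on $r'=\min\{r,\lfloor T/d\rfloor\}$ entries. Then $T\ge dr'$, and Theorem~\ref{thm:lower} gives error $\Omega(r'^{1/q}d/T)$.
\end{proof}

\section{Open problems}

Three questions remain.

\paragraph{Gate complexity.} We have counted only queries, whereas~\cite{ACGN} also bounds the number of gates. Each step of our walk applies the Cayley transform of a $d\times d$ matrix that is held in a quantum register. How few gates suffice at the optimal number of queries?

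\paragraph{Very small failure probability.} Our bound for the Bures distance is optimal for $\delta\ge e^{-d}$. For smaller $\delta$ it is $O(r\log(1/\delta)/\eps)$. We do not know whether $O((dr+\log(1/\delta))/\eps)$ queries suffice when the purifying register is large.

\paragraph{Schatten norms at low precision.} For $q>1$, Theorem~\ref{thm:lower} matches our algorithm on a given spectrum only when $T\ge d/\lambda_r$. With fewer queries, the cost of our algorithm depends on the total mass of the eigenvalues below $\tau$, which may contribute little to the error. What is the optimal rate for each spectrum in this regime?

\begin{thebibliography}{99}
\small
\bibitem{Ambainis} A.~Ambainis. Quantum lower bounds by quantum arguments. \emph{J. Comput. Syst. Sci.} 64, 2002.
\bibitem{ACGN} J.~van Apeldoorn, A.~Cornelissen, A.~Gily\'en, and G.~Nannicini. Quantum tomography using state-preparation unitaries. \emph{SODA} 2023, 1265--1318. arXiv:2207.08800.
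\bibitem{Assouad} P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I} 296, 1983.
\bibitem{BJY} A.~Belovs, S.~Jeffery, and D.~Yolcu. Taming quantum time complexity. \emph{Quantum} 8, 2024.
\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BJL} R.~Bhatia, T.~Jain, and Y.~Lim. On the Bures--Wasserstein distance between positive definite matrices. \emph{Expo. Math.} 37, 2019.
\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.
\bibitem{CGWZ} B.~Chen, M.~Gao, X.~Wang, and S.~Zhou. Time-dependent Hamiltonian simulation with optimal query complexity. arXiv:2608.06094.
\bibitem{Chen} K.~Chen. Inverse-free quantum state estimation with Heisenberg scaling. arXiv:2510.25750.
\bibitem{CHLLS} S.~Chen, B.~Huang, J.~Li, A.~Liu, and M.~Sellke. When does adaptivity help for quantum state learning? \emph{FOCS} 2023.
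\bibitem{CGW} Y.~Chen, A.~Gily\'en, and R.~de Wolf. A quantum speed-up for approximating the top eigenvectors of a matrix. \emph{SODA} 2025.
\bibitem{CHJ} A.~Cornelissen, Y.~Hamoudi, and S.~Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. \emph{STOC} 2022. arXiv:2111.09787.
\bibitem{FGG} E.~Farhi, J.~Goldstone, and S.~Gutmann. A quantum algorithm for the Hamiltonian NAND tree. \emph{Theory Comput.} 4, 2008.
\bibitem{FO} S.~T.~Flammia and R.~O'Donnell. Quantum chi-squared tomography and mutual information testing. \emph{Quantum} 8:1381, 2024.
\bibitem{Goldin} E.~Goldin. On random purifications of isometries and channels. arXiv:2611.04573.
\bibitem{HHJWY} J.~Haah, A.~W.~Harrow, Z.~Ji, X.~Wu, and N.~Yu. Sample-optimal tomography of quantum states. \emph{IEEE Trans. Inf. Theory} 63, 2017. arXiv:1508.01797.
\bibitem{HKOT} J.~Haah, R.~Kothari, R.~O'Donnell, and E.~Tang. Query-optimal estimation of unitary channels in diamond distance. \emph{FOCS} 2023. arXiv:2302.14066.
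\bibitem{Huggins} W.~J.~Huggins, K.~Wan, J.~McClean, T.~E.~O'Brien, N.~Wiebe, and R.~Babbush. Nearly optimal quantum algorithm for estimating multiple expectation values. \emph{Phys. Rev. Lett.} 129, 2022.
\bibitem{Jordan} S.~P.~Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Phys. Rev. Lett.} 95, 2005.
\bibitem{KO} R.~Kothari and R.~O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. \emph{SODA} 2023. arXiv:2208.07544.
\bibitem{OW} R.~O'Donnell and J.~Wright. Efficient quantum tomography. \emph{STOC} 2016. arXiv:1508.01907.
\bibitem{PSW} A.~Pelecanos, J.~Spilecki, and J.~Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. arXiv:2510.07788.
\bibitem{PS} R.~T.~Powers and E.~St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Commun. Math. Phys.} 16, 1970.
\bibitem{SSW} T.~Scharnhorst, J.~Spilecki, and J.~Wright. Optimal lower bounds for quantum state tomography. arXiv:2510.07699.
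\bibitem{Tang} L.~Tang. More-efficient quantum multivariate mean value estimator from generalized Grover operator. arXiv:2504.06940.
\bibitem{Yuen} H.~Yuen. An improved sample complexity lower bound for (fidelity) quantum state tomography. \emph{Quantum} 7:890, 2023.
\end{thebibliography}

\end{document}
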